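\documentclass[11pt]{amsart}
\usepackage[cm]{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ord}{ord}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The growth exponents of the t-SNE gradient flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dimension reduction method t-SNE moves $n$ points in $\R^s$ so as to decrease a relative entropy. Weinkove showed that along the gradient flow the diameter grows at most like $t^{1/4}$, and that this rate occurs.

We determine all the other rates. Every unbounded solution has diameter comparable to $t^{\alpha}$ for a rational $\alpha\in(0,1/4]$, and in each dimension $s\ge 2$ every such $\alpha$ occurs. The exponents which can occur for a set of initial data of positive measure are exactly $1/4$ and the rationals in $(0,1/6]$. The same list describes the unbounded solutions along which the entropy tends to its infimum. We also show that convergence to a global minimizer can be slower than any given power of $t$.
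\end{abstract}

\maketitle

\section{Introduction}

The t-SNE algorithm of van der Maaten and Hinton \cite{vH} draws a high-dimensional dataset as a set of points in the plane, or in another space of low dimension. The picture is produced by gradient descent, and it need not settle down: the points may drift apart forever. This paper classifies the rates at which this can happen. We first recall the model and what is known about it.

\subsection{The t-SNE algorithm}
The data enter through a probability distribution $(p_{ij})$ on the ordered pairs of distinct indices in $\{1,\dots,n\}$. As in \cite{W}, we allow any distribution with $p_{ij}=p_{ji}>0$, and we assume $n>s+1$. To a configuration $Y=(y_1,\dots,y_n)$ in $\R^s$ one associates a second distribution and a relative entropy,
\[
q_{ij}=\frac{(1+|y_i-y_j|^2)^{-1}}{\sum_{k\ne l}(1+|y_k-y_l|^2)^{-1}},\qquad \CC(Y)=\sum_{i\neq j}p_{ij}\log\frac{p_{ij}}{q_{ij}}.
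\]
The algorithm attempts to minimize $\CC$.

Rigorous work on t-SNE includes the clustering theorems of Linderman and Steinerberger \cite{LS} and of Arora, Hu and Kothari \cite{AHK}. More recently, Calder, Huang, Murray and Pickarski \cite{CHMP} studied a continuum limit, and Haridas and Murray \cite{HM} studied symmetric critical points. Jeong and Wu \cite{JW} gave conditions for the gradient flow to stay bounded.

\subsection{The gradient flow of relative entropy}
The flow $dY/dt=-\nabla\CC(Y)$ reads
\begin{equation}\label{flow}
\frac{dy_i}{dt}=-4\sum_{j\,|\,j\ne i}(p_{ij}-q_{ij})\frac{y_i-y_j}{1+|y_i-y_j|^2}.
\end{equation}
Weinkove \cite{W} proved that every solution satisfies $\diam Y(t)\le Ct^{1/4}$ for $t\ge1$, and gave examples growing at this rate. That paper has no lower bound for a general unbounded solution. It also asks how fast a convergent solution must converge \cite[Section 5, (v)]{W}.

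\medskip
\noindent{\bf Problem.} \ At which rates can a solution of \eqref{flow} diverge? Which of these rates can be seen from random initial data, and which are compatible with minimizing $\CC$?

\subsection{Results}
We write $A\asymp B$ if $cB\le A\le CB$, and $A\sim B$ if $A/B\to1$. The positive constants $c,C$ are independent of $t$, but may depend on the solution and may change from line to line. Our first result is a lower bound, in the form of a power law.

\begin{theorem}\label{thmrate}
If $Y(t)$ is an unbounded solution of \eqref{flow}, then there is a rational number $\alpha\in(0,1/4]$ such that for $t\ge1$,
\[
\diam Y(t)\asymp t^{\alpha},\qquad \CC(Y(t))-\lim_{t'\to\infty}\CC(Y(t'))\asymp t^{2\alpha-1}.
\]
The denominator of $\alpha$ is at most $n^{C_0sn}$, for an absolute constant $C_0$.
\end{theorem}

We call $\alpha$ the \emph{exponent} of the solution. We call a solution \emph{minimizing} if $\CC(Y(t))\to\inf\CC$. The next theorem singles out an interval of exceptional exponents.

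\begin{theorem}\label{thmgap}
The following hold for every $n$, $s$ and $(p_{ij})$.
\begin{enumerate}
\item[(i)] The initial data of the solutions with exponent in $(1/6,1/4)$ form a set of Lebesgue measure zero.
\item[(ii)] No minimizing solution has exponent in $(1/6,1/4)$.
\end{enumerate}
\end{theorem}

Our main result is that no further exponents can be excluded in either theorem.

\begin{theorem}\label{thmex}
Let $s\ge2$ and let $\alpha\in(0,1/4]$ be rational.
\begin{enumerate}
\item[(i)] For some $n$ and $(p_{ij})$, there is a solution in $\R^s$ with exponent $\alpha$.
\item[(ii)] If $\alpha\notin(1/6,1/4)$, then for some $n$ and $(p_{ij})$ there is a nonempty open set of initial data whose solutions are all minimizing and have exponent $\alpha$.
\end{enumerate}
For $\alpha=1/(4M+2)$, with $M\ge2$ an integer, one can take $n=4M+2s-1$ in (ii).
\end{theorem}

For instance, $n=11,15,19,\dots$ points in the plane can expand like $t^{1/(n-1)}$. The same construction shows that the question about convergence rates has no uniform answer, even at a unique global minimizer.

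\begin{theorem}\label{thmslow}
Let $s\ge2$, $M\ge2$ and $n=4M+2s-1$. There is a distribution $(p_{ij})$ for which $\CC$ has exactly one global minimizer up to isometries, and a nonempty open set of initial data whose solutions converge to a global minimizer $Y_\infty$ with
\[
|Y(t)-Y_\infty|\asymp t^{-1/(2M-2)}\qquad\text{for }t\ge1.
\]
\end{theorem}

\subsection{General gradient flows versus t-SNE}
The proof of Theorem \ref{thmrate} adapts the characteristic exponents of Kurdyka, Mostowski and Parusi\'nski \cite{KMP}. Their method was carried over to unbounded trajectories of semialgebraic functions by Grandjean \cite{G}, and Choi and Hung \cite{CH} used it to obtain rational convergence rates for analytic gradient flows. Degenerate critical points are a known source of slow convergence in geometric problems \cite{AS,CCR}. These results do not say which exponents a particular family of functions realizes. To our knowledge, $1/4$ is the only growth exponent previously recorded for \eqref{flow}.

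Do, Jentzen and Kuckuck recently proved that gradient trajectories of definable functions converge in direction \cite{DJK1} and do not oscillate \cite{DJK2}. The first result gives the convergence of $Y(t)/\diam Y(t)$ for unbounded solutions. We use the second in the proof of Theorem \ref{thmgap}(i), and nowhere else.

The difficulty in Theorem \ref{thmex} is that we can choose only the attraction between the points. The repulsion acts on every pair and cannot be switched off. We use a stiff frame built from two concentric regular polygons, together with one distant point which can move almost freely around it. The Fourier coefficients of its affinities to the two polygons give enough control to prescribe the singularity of $\CC$ at infinity. Some tuning of $(p_{ij})$ is unavoidable, see Remark \ref{remgeneric}.

\medskip

Section \ref{secinf} sets up the flow near infinity. In Section \ref{secproofs} we prove Theorems \ref{thmrate} and \ref{thmgap}, and in Section \ref{secex} we construct the examples for Theorems \ref{thmex} and \ref{thmslow}. Section \ref{secq} lists some questions that remain.

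\section{The gradient flow near infinity}\label{secinf}

The flow preserves the center of mass, which we place at the origin. Then $|Y|\asymp\diam Y$. Let $\mathbb S$ be the unit sphere in the space of centered configurations. For a real number $u$ and a configuration $X$, put
\[
D_{ij}=u+|x_i-x_j|^2,\qquad F(u,X)=\sum_{i\ne j}p_{ij}\log(p_{ij}D_{ij})+\log\sum_{i\ne j}D_{ij}^{-1}.
\]
The function $F$ is analytic where all $D_{ij}>0$, and its derivatives are rational functions. It is invariant under the \emph{rescalings} $(u,X)\mapsto(\chi^2u,\chi X)$, and $F(u,X)=\CC(X/\sqrt u)$ for $u>0$. We describe $Y\ne0$ by $u=|Y|^{-2}$ and $\theta=Y/|Y|\in\mathbb S$, so that $\CC(Y)=F(u,\theta)$. Writing $\nabla_\theta$ for the gradient on $\mathbb S$, and using $\theta\cdot\nabla_XF=-2uF_u$, we have
\[
\Gamma^2:=|\nabla_XF|^2=|\nabla_\theta F|^2+4u^2F_u^2.
\]
In the time $\tau$ defined by $d\tau=u\,dt$, the flow becomes
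\begin{equation}\label{polar}
\frac{du}{d\tau}=-4u^2F_u,\qquad \frac{d\theta}{d\tau}=-\nabla_\theta F,\qquad \frac{dF}{d\tau}=-\Gamma^2.
\end{equation}
Weinkove's bound $u\ge ct^{-1/2}$ shows that $\tau\to\infty$ as $t\to\infty$. By \cite[Proposition 3.1]{W}, which in our case is due to Jeong and Wu \cite{JW}, for each solution there is $c_0>0$ such that
\[
\theta\in K:=\{\theta\in\mathbb S : |\theta_i-\theta_j|\ge c_0\text{ for all }i\ne j\}
\]
whenever $u$ is small. Note that $F$ is analytic near the compact set $[0,1]\times K$.

We use three standard facts about analytic and globally subanalytic functions \cite{BM,DM}. First, an analytic function $g$ satisfies the {\L}ojasiewicz inequality $|\nabla g|\ge c|g-g(x)|^{1-\delta}$ near any point $x$, for some $\delta>0$. In particular, all critical points near $x$ have the value $g(x)$. Second, a subanalytic function of one small positive variable is given by a convergent Puiseux series. The third is curve selection: if a subanalytic function has a finite or infinite limit along a convergent sequence in its domain, then it has the same limit along an \emph{arc} with the same endpoint. Here an arc is a curve which is analytic in a parameter $\sigma$ at $\sigma=0$ and lies in the domain for small $\sigma>0$. We write $\ord$ for the order of vanishing in $\sigma$.

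The growth of a solution is governed by the semialgebraic set
\begin{equation}\label{T}
T=\{(u,\theta)\in(0,1]\times K : 0<\Gamma\le Lu|F_u|\},
\end{equation}
on which a definite fraction of the gradient is radial.

\begin{proposition}\label{propT}
Fix $K$ and $\ell\in\R$, and put $f=F-\ell$. There are constants $\delta\in(0,1/2]$, $L$, $C_1$ and a finite set $\mathcal K$ of rationals $k\ge1$ such that the following hold in $(0,1]\times K$, wherever $u$ and $f$ are positive and sufficiently small.
\begin{enumerate}
\item[(i)] $\Gamma\ge cf$ and $\Gamma\ge cuf^{1-\delta}$.
\item[(ii)] Outside $T$, we have $|\frac{d}{d\tau}\log u|\le\frac\delta2|\frac{d}{d\tau}\log f|$. Hence $f/u^k$ has negative derivative there, for any $k\in(0,1/\delta]$.
\item[(iii)] Each point of $T$ lies in one of the sets $T_k=T\cap\{C_1^{-1}\le f/u^k\le C_1\}$, $k\in\mathcal K$. On $T_k$ we have $uF_u/f\to k$ uniformly as $u\to0$.
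\end{enumerate}
The numerators and denominators of the elements of $\mathcal K$ are at most $n^{O(sn)}$, with an absolute implied constant.
\end{proposition}

\begin{proof}
Along any arc in $(0,1]\times K$,
\begin{equation}\label{arc}
\sigma\frac{dF}{d\sigma}=(\ord u)\,uF_u+O(\sigma\Gamma).
\end{equation}
If $f>0$ tends to zero along the arc, the left side is asymptotic to $(\ord f)f$, so $\Gamma/f$ does not tend to zero. Curve selection gives the first inequality in (i), which is of the kind proved in \cite{DG}. The second follows from the {\L}ojasiewicz inequality, since $\Gamma^2\ge u^2(F_u^2+|\nabla_\theta F|^2)$. Outside $T$, the ratio of the two derivatives in (ii) is $4fu|F_u|/\Gamma^2\le4/(cL)$. So (ii) holds once we fix $L$ large.

For (iii), let $V$ be the finite set consisting of $\ell$ and the values of $F(0,\cdot)$ at its critical points in $K$. On $T$ we have $\Gamma\le Cu$, so the distance from $F$ to $V$ tends to zero with $u$. Let $\tilde f$ be $F$ minus the nearest element of $V$. It equals $f$ when $f$ is small. Along an arc in $T$ with $u\to0$, equation \eqref{arc} shows that $\tilde f$ is not identically zero and that
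\begin{equation}\label{ratio}
\frac{uF_u}{\tilde f}\longrightarrow\frac{\ord\tilde f}{\ord u}\in(0,\infty).
\end{equation}
By curve selection, $|\tilde f|\asymp\mu:=u|F_u|$ on $T$ for small $u$. Hence $|\nabla_\theta\log|\tilde f||\le C$ there.

Let $\mathcal B\subset\R^2$ be the image of $T$ under $(u,\mu)$. It is semialgebraic, and there is a semialgebraic section $(u,\mu)\mapsto(u,\theta(u,\mu))\in T$. Decompose the part of $\mathcal B$ over a short interval $0<u<u_1$ into finitely many graphs and bands, so that on each band $\theta$ is $C^1$ and every coordinate of $\partial\theta/\partial\mu$ has constant sign. For fixed $u$, the curve $\mu\mapsto\theta(u,\mu)$ across a band has length at most $2ns$. So $|\tilde f|$, and therefore $\mu$, varies by a bounded factor along it. Thus $\mu\asymp u^k$ on each graph or band, where $k$ is the Puiseux exponent of its upper edge. We have $k\ge1$ since $\mu\le Cu$. These exponents form $\mathcal K$. The limit in (iii) follows from \eqref{ratio} and curve selection.

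Finally, $\mathcal B$ is the projection of a subset of $\R^{ns+2}$ defined by polynomials of degree $O(n^2)$. Eliminating one block of $m$ existential quantifiers from polynomials of degree $d$ produces polynomials of degree $d^{O(m)}$ \cite[Theorem 14.16]{BPR}. So $\mathcal B$ is defined by nonzero polynomials of degree $n^{O(sn)}$. The upper edge of the highest graph or band with exponent $k$ lies in the boundary of $\mathcal B$, so one of these polynomials vanishes on it. Two of its monomials $u^i\mu^j$ and $u^{i'}\mu^{j'}$ must then have the same order, and $k=(i-i')/(j'-j)$.
\end{proof}

\section{Proofs of the restrictions on the exponent}\label{secproofs}

\begin{proof}[Proof of Theorem \ref{thmrate}]
Apply Proposition \ref{propT} with $\ell=\lim\CC(Y(t))$. The solution is not stationary, so $f$ is positive and decreases to zero. At late times, as long as $u$ is small, part (i) gives
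\[
\Big|\frac{du}{d\tau}\Big|\le2u\Gamma\le C\Gamma^2f^{\delta-1}=-C'\frac{d}{d\tau}f^\delta.
\]
Since $\liminf u=0$, it follows that $u$ eventually stays small, tends to zero, and satisfies
\begin{equation}\label{uf}
u\le Cf^\delta.
\end{equation}
If the solution eventually avoided $T$, part (ii) would give $u\ge cf^{\delta/2}$, contradicting \eqref{uf}. So it lies in some $T_k$ at arbitrarily late times, and $k\le1/\delta$ by \eqref{uf}.

By part (iii), the levels $f/u^k=2C_1$ and $f/u^k=1/(2C_1)$ do not meet $T$ when $u$ is small. By part (ii), they can only be crossed downwards. After a late visit to $T_k$ the solution stays below the upper level. It also stays above the lower one, because it returns to $T_k$. Hence $f\asymp u^k$.

We claim that $f\asymp1/\tau$. The upper bound follows from $df/d\tau\le-cf^2$. For the lower bound, given a large $\tau$, choose $\tau'<\tau$ with $f(\tau')=\Lambda f(\tau)$. Since $f\asymp u^k$, we can fix the constant $\Lambda$ so that $\log u(\tau')-\log u(\tau)\ge1$. By \eqref{polar} and the Cauchy--Schwarz inequality,
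\[
1\le2\int_{\tau'}^{\tau}\Gamma\le2\big(\tau\Lambda f(\tau)\big)^{1/2},
\]
which proves the claim.

Thus $u\asymp\tau^{-1/k}$ and $t=\int d\tau/u\asymp\tau^{(k+1)/k}$, so that $u\asymp t^{-1/(k+1)}$. The theorem follows with
\begin{equation}\label{alphak}
\alpha=\frac1{2k+2}.\qedhere
\end{equation}
\end{proof}

By \eqref{alphak}, the interval $1/6<\alpha<1/4$ corresponds to $1<k<2$. In this range $u^k$ has an unbounded second derivative while $F$ does not, and this forces an instability.

\begin{lemma}\label{lemneg}
If $1<k<2$, there is a rational $\delta_1>0$ such that on $T_k$, for small $u$, the Hessian $\nabla^2\CC$ has an eigenvalue at most $-u^{k+1-\delta_1}$.
\end{lemma}

\begin{proof}
Take an arc in $T_k$ with $u\to0$ and parametrize it by $u$. The quantities below are Puiseux series in $u$, so their asymptotics may be differentiated. Since $\theta$ is bounded, $\theta'=o(1/u)$. By Proposition \ref{propT}(iii), $F_u\sim cu^{k-1}$ with $c>0$, and $\nabla_XF=O(u^k)$. Hence
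\[
F_{uu}+\theta'\cdot\nabla_XF_u\sim c(k-1)u^{k-2},\qquad \nabla_XF_u+(\nabla_X^2F)\theta'=O(u^{k-1}).
\]
As $F_{uu}$ is bounded and $k<2$, we obtain $\theta'\cdot(\nabla^2_XF)\theta'\sim-c(k-1)u^{k-2}$. Divide by $|\theta'|^2=o(u^{-2})$ and use $\nabla^2\CC=u\nabla_X^2F$. We see that the least eigenvalue of $u^{-k-1}\nabla^2\CC$ tends to $-\infty$ along the arc. By curve selection, its supremum over the points of $T_k$ with a given $u$ tends to $-\infty$. This supremum is subanalytic in $u$, so it is at most $-u^{-\delta_1}$ for some $\delta_1>0$.
\end{proof}

The bound on the eigenvalue tends to zero, and the limit may lie in a continuum of degenerate critical points, so we do not appeal to the stable manifold theorem. We compare the expansion of the flow with the number of distinguishable solutions, in the spirit of Ma\~n\'e's proof of the entropy formula \cite{Ma}.

The input from \cite[Theorem 1.1]{DJK2} is the following. \emph{If a $C^1$ function on $\R^d$ and a subset of $\R^d$ are definable in an o-minimal structure, then the times at which a gradient trajectory of the function lies in the subset form a finite union of points and intervals.} The trajectory may be unbounded. This applies to $\CC$ and any semialgebraic set, since the real exponential field is o-minimal \cite{Wi}.

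\begin{proof}[Proof of Theorem \ref{thmgap}]
We begin with (ii). If $\ell=\inf\CC$, then $F(0,\theta)\ge\ell$ on $K$ by continuity, and Taylor's formula gives
\[
0\le F(0,\theta)-\ell\le f-uF_u+Cu^2.
\]
Suppose $k<2$. Divide by $f\asymp u^k$ and let $u\to0$ in $T_k$. We get $0\le1-k$, as required.

For (i), we work in the space of centered configurations, of dimension $d=(n-1)s$. Consider a solution with $1<k<2$. It visits $T$ at arbitrarily late times, so by non-oscillation it eventually stays in $T$, and hence in $T_k$. Put $H=-\nabla^2\CC(Y(t))$ and $\nu=u^{k+1-\delta_1}\asymp t^{\delta_1/(k+1)-1}$. By Lemma \ref{lemneg}, $H$ has an eigenvalue at least $\nu$.

One of the numbers $\kappa=j\nu/(d+2)$, $1\le j\le d+1$, has distance at least $\nu/(2d+4)$ from the spectrum of $H$. By non-oscillation, the same $j$ works for all large $t$. Let $J=\operatorname{sgn}(H-\kappa)$. This is a symmetric involution which commutes with $H$ and has $1$ as an eigenvalue. Its entries are smooth semialgebraic functions of $Y$ on the open set where $\kappa$ is not an eigenvalue.

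If $g$ is a smooth semialgebraic function of $Y$, then so are its derivatives along the flow, and each of them eventually has constant sign. Hence $g$ and $|dg/dt|$ are eventually monotone, which gives $\frac t2|g'(t)|\le|g(2t)-g(t/2)|$. We deduce that $Y^{(j)}(t)=O(t^{1/4-j})$ for every $j$, and that $J'=o(1/t)$. Thus there is an integer $m\ge4$ such that for all large integers $t_0$ and all $t\ge t_0$,
\begin{equation}\label{tame}
|Y^{(j)}|\le t^{1-j}\ \ (0\le j\le m),\qquad \|J'\|\le\frac1t,\qquad \kappa\ge t^{\frac4m-1},\qquad J(H-\kappa)\ge t^{\frac4m-1}.
\end{equation}
Fix $m$, and fix $t_0$ large in terms of $m$ and $\CC$. Let $\mathcal A$ be the set of points $Y(t_0)$, where $Y$ ranges over the solutions satisfying \eqref{tame} for some such $\kappa$ and $J$. There are countably many pairs $(m,t_0)$, and the time $t_0$ map is a diffeomorphism. So it suffices to show that $\mathcal A$ has measure zero.

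Let $R>t_0$ be large. For a solution $Y$ satisfying \eqref{tame}, let $\mathcal U(Y)$ be the compact set of values at time $t_0$ of all solutions that stay within $1/t$ of $Y(t)$ on $[t_0,R]$. The third derivatives of $\CC$ are bounded, because each derivative of $(1+|y_i-y_j|^2)^{-1}$ is bounded by a multiple of that function. So the difference $\xi$ of two such solutions satisfies $\xi'=H\xi+O(|\xi|/t)$. For $Q=\xi\cdot J\xi$ we obtain, as $t_0$ is large,
\[
Q'=2\kappa Q+2\,\xi\cdot J(H-\kappa)\xi+O(|\xi|^2/t)\ge2\kappa Q.
\]
If $\xi(t_0)$ is fixed by $J(t_0)$, then $Q(t_0)=|\xi(t_0)|^2$, while $Q(R)\le1$. It follows that $|\xi(t_0)|\le C\exp(-R^{4/m})$. By Fubini's theorem,
\begin{equation}\label{vol}
\operatorname{vol}\mathcal U(Y)\le C\exp(-R^{4/m}),
\end{equation}
with $C$ independent of $Y$ and $R$.

Now divide $[t_0,R]$ at the points $t_i=t_0(1+R^{-3/m})^i$, of which there are $O(R^{3/m}\log R)$. By \eqref{tame}, on $[t_i,t_{i+1}]$ the curve $Y$ is within $R^{-2}$ of its Taylor polynomial of degree $m-1$. In the variable $(t-t_i)/t_i\in[0,1]$, the coefficients of this polynomial are bounded by $R$. Round them to multiples of $R^{-2}$, for every $i$. There are at most $\exp(CR^{3/m}\log^2R)$ outcomes, and two solutions with the same outcome stay within $CR^{-2}\le1/R$ of each other on $[t_0,R]$. Hence $\mathcal A$ is covered by this many sets $\mathcal U(Y)$. By \eqref{vol}, their total volume tends to zero as $R\to\infty$.
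\end{proof}

\section{Examples}\label{secex}

We remove the normalization in $q_{ij}$ by a familiar device (compare \cite{YPK}). Given symmetric weights $w_{ij}>0$, put $W=\sum_{i<j}w_{ij}$ and $p_{ij}=w_{ij}/(2W)$. Let $\psi(x)=x-1-\log x\ge0$ and define
\[
E(u,X)=\sum_{i<j}w_{ij}\,\psi\Big(\frac1{w_{ij}D_{ij}}\Big)=\sum_{i<j}\Big(w_{ij}\log D_{ij}+\frac1{D_{ij}}\Big)+\text{const}.
\]
A direct computation gives
\begin{equation}\label{EF}
E=WF+W\psi(Z/W),\qquad Z:=\sum_{i<j}D_{ij}^{-1}.
\end{equation}
So $WF$ is the minimum of $E$ over all rescalings. Where $Z=W$, we have $E=WF$ and $dE=W\,dF$.

From now on we identify configurations that differ by an isometry of $\R^s$. Near a configuration which affinely spans $\R^s$, the quotient is an analytic Riemannian manifold, and \eqref{flow} and \eqref{polar} descend to it. The examples come from the following normal forms.

\begin{proposition}\label{propnf}
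Let $s\ge2$, $M\ge2$ and $0\le b<M$ be integers, and put $a=2M$ and $n=4M+2s-1$. There are positive weights, a configuration $X_*$ of $n$ distinct points affinely spanning $\R^s$, and analytic coordinates $(u,z,\eta)$ near a point $(u_*,X_*)$, in which this point is $(u_*,0,0)$ and
\[
E=E_*+\Phi(u,z)+|\eta|^2.
\]
Here $z\in\R$ depends only on $X$ and is invariant under dilations. We may choose $\Phi$ to be of either of the following types, with $G$ positive and analytic and with $c,c'>0$.
\begin{enumerate}
\item[(I)] (For $b\ge1$.) $u_*=0$ and $\Phi=A(z)+uB(z)+u^2G(u,z)$, where $A\sim-cz^a$ and $B\sim c'z^b$.
\item[(II)] $u_*=h(0)$ and $\Phi=g(z)+(u-h(z))^2G(u,z)$, where $g\sim cz^a$ and $h\sim c'z^b$. Moreover $(u_*,X_*)$ is the only global minimizer of $E$ on $\{u\ge0\}$.
\end{enumerate}
\end{proposition}

The proof needs two lemmas about the frame. Let $X^0$ be a centered configuration of at least $s+2$ distinct points affinely spanning $\R^s$. Let $E_0$ be the energy with weights $w_{ij}=|x_i^0-x_j^0|^{-2}$. The orthogonal complement $\mathcal S$ of the infinitesimal rigid motions of $X^0$ is a linear space containing $X^0$, and it serves as a chart of the quotient.

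\begin{lemma}\label{lemframe}
The point $(0,X^0)$ is a nondegenerate minimum of $E_0$ on $\R\times\mathcal S$. It is the only zero of $E_0$ with $u\ge0$.
\end{lemma}

\begin{proof}
Choose $\mu\ne0$ with $\sum\mu_i=0$ and $\sum\mu_ix_i^0=0$. The function
\[
\sum_{i\ne j}\mu_i\mu_jD_{ij}=-u|\mu|^2-2\Big|\sum_i\mu_ix_i\Big|^2
\]
vanishes at $(0,X^0)$. At a zero of $E_0$, each $D_{ij}$ has the same value as at $(0,X^0)$. If $u\ge0$ this forces $u=0$, and then $X$ is congruent to $X^0$. The Hessian of $E_0$ at $(0,X^0)$ is $\sum_{i<j}D_{ij}^{-3}(dD_{ij})^2$. Differentiating the identity above shows that $du=0$ on its kernel. A vector in the kernel therefore preserves all distances to first order. Since the points affinely span $\R^s$, it is an infinitesimal rigid motion.
\end{proof}

Write $\R^s=\mathbb C\times\R^{s-2}$, and put $N=2M+1$ and $\zeta=e^{2\pi i/N}$. Our frame $X^0$ consists of the $n-1$ points
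\[
\rho_\nu\zeta^l\quad(\nu=1,2,\ \ 1\le l\le N),\qquad \pm\sqrt N\,e_j\quad(3\le j\le s),
\]
where $\rho_1=\rho<1$ and $\rho_2=1$. We call the points of the second kind poles. For small $u$, let $X(u)$ be the minimizer of $E_0(u,\cdot)$ in $\mathcal S$ near $X^0$, and put $E_1(u)=E_0(u,X(u))$. Then $E_1(0)=E_1'(0)=0$ and $E_1''(0)>0$. By uniqueness, $X(u)$ has all the symmetries of $X^0$. So it consists of polygons $\rho_\nu(u)\zeta^l$ and of opposite poles on the axes. Put $\kappa_\nu=\rho_\nu'(0)/\rho_\nu$.

\begin{lemma}\label{lemkappa}
If $\rho$ is small enough, then $\kappa_1\ne\kappa_2$.
\end{lemma}

\begin{proof}
The variation $\xi=X'(0)$ minimizes
\[
\sum_{i<j}|x_i^0-x_j^0|^{-6}\big(1+2(x_i^0-x_j^0)\cdot(\xi_i-\xi_j)\big)^2
\]
among symmetric variations. These are described by the radial speeds of the two polygons and of the pairs of poles. Hold the inner speed $\rho\kappa_1$ fixed. The other speeds occur only in terms whose coefficients are bounded as $\rho\to0$. The quadratic part in these speeds is uniformly positive definite, because of the pairs within the outer polygon and the pairs of opposite poles. So these speeds, including $\kappa_2$, are $O(1+\rho|\kappa_1|)$.

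If $\kappa_1=\kappa_2$ and $\rho$ is small, it follows that $\kappa_1$ and all the speeds are $O(1)$. Now differentiate the sum with respect to the inner speed. The pairs within the inner polygon contribute at least $c\rho^{-5}$, and the other pairs contribute $O(1)$. This contradicts minimality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propnf}]
Fix $\rho$ as in Lemma \ref{lemkappa}. We add a point $x_0$ at distance about $1/\eps$ from the frame, where $\eps$ is small.

\medskip\noindent\emph{Step 1: the weights.}
Introduce parameters $\lambda=(\lambda_0,\lambda_{\nu,m})\in\R\times\mathbb C^{2M}$, with $\nu=1,2$ and $1\le m\le M$. Put $w_{0j}=\eps^2\pi_j$, where $\pi_j=1$ at the poles and
\[
\pi_j=1+2\operatorname{Re}\sum_{m=1}^M\lambda_{\nu,m}\zeta^{ml}\qquad\text{at the vertex }\rho_\nu\zeta^l.
\]
Note that $\sum\pi_j=n-1$. Since $N\ge5$, the outer polygon has chords of different lengths. So it has two vertices $i_0,j_0$ for which
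\[
\frac{d}{du}\Big|_{u=0}D_{i_0j_0}(u,X(u))=1+2\kappa_2|x^0_{i_0}-x^0_{j_0}|^2\neq0.
\]
Add $\eps^2\lambda_0$ to $w_{i_0j_0}$, and keep the other weights of the frame. All weights are positive for small $\lambda$.

Let $X\in\mathcal S$ now denote the frame alone, and put $r=\eps|x_0|$ and $v=\eps x_0/|x_0|$. Up to a constant, $E=E_0(u,X)+|v|^2P$, where
\begin{equation}\label{P}
P=\sum_j\Big(\pi_j\log\Delta_j+\frac1{\Delta_j}\Big)+\lambda_0\log D_{i_0j_0},\qquad \Delta_j=r^2-2r\,v\cdot x_j+|v|^2(u+|x_j|^2).
\end{equation}
These expressions are analytic in $v$ near $0\in\R^s$. The energy itself is their restriction to the sphere $|v|=\eps$.

\medskip\noindent\emph{Step 2: reduction to two variables.}
At $v=0$, the function $P$ has a nondegenerate minimum in $r$ at $r=1$. Let $\hat P(u,X,v,\lambda)$ be its minimum over $r$ near $1$. Next minimize $E_0+|v|^2\hat P$ over $X$ near $X^0$. By the implicit function theorem, both minima are unique and nondegenerate in neighborhoods independent of $\eps$. The result is
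\begin{equation}\label{red}
E_1(u)+|v|^2\Psi(u,v,\lambda),\qquad \Psi\equiv\hat P(u,X(u),v,\lambda),
\end{equation}
where $\equiv$ means equality up to $|v|^2$ times an analytic function.

Since $\log\Delta+1/\Delta=1+\frac12(\Delta-1)^2+\cdots$ and $\sum x_j(u)=0$, for some function $\gamma$ we have
\[
\Psi(u,v,\lambda)=\Psi(u,0,\lambda)+2\sum_j(v\cdot x_j(u))^2+\gamma(u)|v|^2+O(|\lambda||v|+|v|^3).
\]
Write $v=(v',v'')\in\mathbb C\times\R^{s-2}$. The second term on the right is a linear combination of $|v'|^2$ and $|v''|^2$. At $u=0$ it equals $N(1+\rho^2)|v'|^2+4N|v''|^2$, so $|v''|^2$ has the larger coefficient.

We will choose $\lambda=O(\eps^2)$. Then $\eps^{-2}(\Psi(u,\eps\,\cdot,\lambda)-\Psi(u,0,\lambda))$ converges to the quadratic part in $C^2$ on the unit sphere, uniformly for small $u$. Also $\Psi$ is even in $v''$, by the symmetry of the weights. Hence for $|v|=\eps$ and fixed $z=\arg v'$, the minimum of $\Psi$ is attained only at $v''=0$, and it is nondegenerate. (For $s=2$ there is no $v''$.) The Morse lemma with parameters now gives coordinates $(u,z,\eta)$ as in the statement, with
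\[
\Phi(u,z)=E_1(u)+\eps^2\Psi(u,\eps e^{iz},\lambda)+\text{const}.
\]
For small $\eps$ we have $\Phi_{uu}>0$. This gives the positivity of $G$ in either type.

\medskip\noindent\emph{Step 3: dependence on the parameters.}
Restrict to $v\in\mathbb C$, and expand analytic functions in powers of $v$ and $\bar v$. Write $[\,\cdot\,]_m$ for the coefficient of $v^m\bar v^0$. To compute it we set $\bar v=0$. This removes all multiples of $|v|^2$ and turns $\Delta_j$ into $r^2-rv\bar x_j$, where $x_j$ now stands for the component in $\mathbb C$.

At $X=X(u)$ we have $\sum_j\bar x_j^m=0$ for $0<m<N$. So for $\lambda=0$ and $\bar v=0$, the critical point in $r$ is $1+O(v^N)$, and $\hat P=n-1+O(v^N)$. Because $\partial P/\partial r=0$ there, the term of $\hat P$ that is linear in $\lambda$ is
\[
\sum_j(\pi_j-1)\log(1-v\bar x_j)+\lambda_0\log D_{i_0j_0}+O(v^N).
\]
Using $N>2M$ to sum over the polygons, we find
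\begin{equation}\label{coef}
[\Psi]_0=n-1+\lambda_0\log D_{i_0j_0},\qquad [\Psi]_m=-\frac Nm\sum_{\nu=1,2}\lambda_{\nu,m}\,\rho_\nu(u)^m+O(|\lambda|^2)\quad(1\le m\le M).
\end{equation}

We define two analytic functions $H_1,H_2$ of $(v,\lambda)$. For type (I), let $H_1=\Psi|_{u=0}$ and $H_2=\Psi_u|_{u=0}$. For type (II), let $|v|^2H_1$ be the minimum over small $u$ of $E_1+|v|^2\Psi$, and let $u=|v|^2H_2$ be the point where it is attained. Treating $|v|^2$ as an independent variable in the implicit function theorem, we see that these are analytic, with $H_1\equiv\Psi|_{u=0}$ and $H_2\equiv-\Psi_u|_{u=0}/E_1''(0)$. On the circle $v=\eps e^{iz}$, the pair $\eps^2(H_1,H_2)$ is $(A,B)$ or $(g,h)$ respectively, up to a constant in the first entry.

In both cases \eqref{coef} shows that the map
\begin{equation}\label{map}
\lambda\longmapsto\big([H_2]_0,\ ([H_1]_m,[H_2]_m)_{1\le m\le M}\big)\in\R\times\mathbb C^{2M}
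\end{equation}
vanishes at $\lambda=0$. The components of its derivative there are nonzero multiples of
\[
\lambda_0,\qquad \rho_1^m\lambda_{1,m}+\rho_2^m\lambda_{2,m},\qquad \kappa_1\rho_1^m\lambda_{1,m}+\kappa_2\rho_2^m\lambda_{2,m}.
\]
By Lemma \ref{lemkappa}, the derivative is invertible.

\medskip\noindent\emph{Step 4: prescribing the Taylor expansions exactly.}
Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $M$. For $m\ge0$, the $m$th Fourier coefficient of $z\mapsto H_j(\eps e^{iz},\lambda)$ is $\eps^m$ times an analytic function of $(\lambda,\eps^2)$, which equals $[H_j]_m$ at $\eps=0$. Let $\Pi$ range over a fixed bounded subset of $(\mathcal T/\R)\times\mathcal T$. The inverse function theorem with parameters, applied to \eqref{map}, gives $\lambda=O(\eps^2)$, continuous in $\Pi$, for which the part of $(H_1,H_2)$ of degree at most $M$ equals $\eps^{M+2}\Pi$.

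When $\lambda=0$, the functions $H_j$ are invariant under $v\mapsto\zeta v$. So in every $C^k$ norm the part of degree greater than $M$ is $O(|\lambda|\eps^{M+1}+\eps^N)=O(\eps^{M+3})$. Thus
\[
\eps^{-M-2}(H_1,H_2)=\Pi+\mathcal R(\Pi),\qquad \|\mathcal R(\Pi)\|_{C^{2M+1}}=O(\eps).
\]
A nonzero element of $\mathcal T$ has at most $2M$ zeros, counted with multiplicity. So each smooth function $\varphi$ has a unique interpolant $\mathcal I\varphi\in\mathcal T$ with the same derivatives of orders $0,\dots,2M$ at $z=0$. Let
\[
\Pi^*=\big(\mp(1-\cos z)^M,\ \sin^bz\big),
\]
with the minus sign for type (I) and the plus sign for type (II). For small $\eps$, Brouwer's theorem gives a fixed point of $\Pi\mapsto\Pi^*-\mathcal I\mathcal R(\Pi)$ in the unit ball about $\Pi^*$. For this choice, up to a constant in the first entry,
\[
\eps^{-M-2}(H_1,H_2)=\Pi^*+\mathcal R-\mathcal I\mathcal R=\Pi^*+O(\eps|z|^{2M+1}),\qquad |z|\le\pi.
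\]
This gives the stated expansions. In type (II) it also shows that $g(z)>0$ for $0<|z|\le\pi$.

\medskip\noindent\emph{Step 5: the global minimum in type (II).}
By Steps 2 and 4, $(u_*,X_*)$ is the only minimizer of $E$ among configurations for which $(u,X,r)$ lies in a fixed neighborhood of $(0,X^0,1)$, with $x_0$ in any direction. At $(u,X,r)=(0,X^0,1)$ we have $E=O(\eps^4)$, so $E_*=O(\eps^4)$. Suppose that $u\ge0$ and $E\le E_*$. Each term $w_{ij}\psi(1/(w_{ij}D_{ij}))$ is nonnegative and each weight is at least $c\eps^2$, so $w_{ij}D_{ij}\to1$ for all pairs as $\eps\to0$. By Lemma \ref{lemframe} and compactness, $(u,X)\to(0,X^0)$, and then $r\to1$. For small $\eps$ the configuration therefore lies in the neighborhood above.
\end{proof}

We next find the set $T$ for these examples when $b\ge1$, so that $u_*=0$. Multiplying the weights by a constant, we may assume that $X_*$, once centered, is a point $\theta_*\in\mathbb S$. It is a critical point of $E(0,\cdot)$, so $Z=W$ there by \eqref{EF}. Apply Proposition \ref{propT} with $\ell=E_*/W$ and with $\theta_*$ in the interior of $K$. Put $G_0=G(0,0)$, and
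\[
k=\frac a{a-b}\in(1,2)\quad\text{in type (I)},\qquad k=\frac ab>2\quad\text{in type (II)}.
\]

\begin{lemma}\label{lemdich}
Every point of $T$ close enough to $(0,\theta_*)$ satisfies $\frac34G_0u^2<Wf<\frac54G_0u^2$ or $C^{-1}u^k\le f\le Cu^k$.
\end{lemma}

\begin{proof}
By curve selection, it suffices to show that $Wf\sim G_0u^2$ or $f\asymp u^k$ along each arc in $T$ ending at $(0,\theta_*)$. Rescale the points of the arc so that $Z=W$. This changes $u$ by a factor tending to $1$. By \eqref{T} and \eqref{EF}, we then have $Wf=\Phi+|\eta|^2$ and $|\nabla_XE|\le Cu|E_u|$. Since $|\nabla_XE|\asymp|\Phi_z|+|\eta|$ and $E_u=\Phi_u+O(|\eta|)$, it follows that $|\Phi_z|+|\eta|\le Cu|\Phi_u|$. Also $|\eta|\le Cu|E_u|=O(|f|)$ by \eqref{ratio}. Hence
\begin{equation}\label{polarPhi}
Wf\sim\Phi,\qquad z\Phi_z=o(u|\Phi_u|).
\end{equation}

In type (I), the second relation gives $aA+buB=o(u|B|+u^2)$. So
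\[
\Phi=(1-b/a)\,uB+G_0u^2+o(u|B|+u^2).
\]
If $B=o(u)$, then $\Phi\sim G_0u^2$. Otherwise $u=O(|B|)$, and $aA\sim-buB$. Then $B>0$ and $u\asymp|z|^{a-b}$, which is $o(B)$ because $a>2b$. Hence $\Phi\asymp uB\asymp|z|^a\asymp u^k$.

In type (II), the second relation gives
\[
ag=2bG_0(u-h)h+o\big(|u-h|(u+|h|)\big).
\]
If $h=o(u)$, then $g=O(h^2)=o(u^2)$ and $\Phi\sim G_0u^2$. Otherwise $u=O(|h|)$, and so $|u-h|\asymp|z|^{a-b}$. As $a>2b$, we get $u\sim h$ and $(u-h)^2=o(g)$. Hence $\Phi\sim g\asymp u^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmex}]
Define the rational number $k\ge1$ by \eqref{alphak}. If $k\ne1,2$, we can write $k=a/(a-b)$ or $k=a/b$ with $a=2M$ and $1\le b<M$, and we take the corresponding example from Proposition \ref{propnf}. Let $U$ be a small neighborhood of $(0,\theta_*)$ in $\{u\ge0\}$. We use three observations.
\begin{enumerate}
\item[(a)] In $U$, the levels $Wf=\frac12G_0u^2$ and $Wf=2G_0u^2$ can only be crossed in the direction of decreasing $f/u^2$. This follows from Lemma \ref{lemdich} and Proposition \ref{propT}(ii).
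\item[(b)] If a solution stays in $U$, then $f\to0$. Indeed $\Gamma\to0$ along a sequence of times, so the solution accumulates at a critical point of $F$ or of $F(0,\cdot)$. All such points in $\overline U$ have the value $\ell$.
\item[(c)] If a solution stays in $U$ with $u\to0$, and is never strictly between the two levels in (a), then its exponent is $\alpha$. Indeed, by the proof of Theorem \ref{thmrate} it visits $T$ at arbitrarily late times, and $f\asymp u^k$ at those times by Lemma \ref{lemdich}.
\end{enumerate}

\medskip\noindent\emph{The case $k>2$.}
Here the example is of type (II), and $(0,\theta_*)$ is the only minimizer of $F$ with $u\ge0$ and $\theta\in\mathbb S$. In particular $\ell=\inf\CC$. Solutions starting near this point stay in $U$. By (b) they are minimizing, and $u\to0$. The open set $\{u>0,\ Wf<\frac12G_0u^2\}$ accumulates at $(0,\theta_*)$: take $\eta=0$ and $u=h(z)$ with $z>0$ small, rescale, and use $WF\le E$. By (a) and (c), the solutions starting in this set near $(0,\theta_*)$ have exponent $\alpha$. The choice $b=1$ gives the last assertion of the theorem.

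\medskip\noindent\emph{The cases $k=1,2$.}
Take any $X^0$ as in Lemma \ref{lemframe}, with weights $w_{ij}=(u_0+|x_i^0-x_j^0|^2)^{-1}$, where $u_0\le0$ is small. Then $E$ vanishes at $(u_0,X^0)$. By that lemma and compactness, $E$ is uniformly convex on a fixed neighborhood of $(0,X^0)$, and its minimum over $\{u\ge0\}$ is attained only in this neighborhood. So the minimizer is unique and has $u=0$. Near it, $E=E_*+\Phi(u)+|\eta|^2$, with $\Phi\asymp u^2$ if $u_0=0$ and $\Phi\asymp u$ if $u_0<0$. As in the previous case, all nearby solutions are minimizing and have $u\to0$. The proof of $Wf\sim\Phi$ in \eqref{polarPhi} is unchanged. So their exponent is $1/6$ if $u_0=0$ and $1/4$ if $u_0<0$. This completes the proof of (ii).

\medskip\noindent\emph{The case $1<k<2$.}
Here the example is of type (I). Let $\Omega=U\cap\{u>0,\ Wf<2G_0u^2\}$. If $c_1>0$ is small, then on the hypersurface $z=(c_1u)^{1/(a-b)}$ the term $uB$ dominates $A$, and $Wf\ge cu^k>2G_0u^2$. So this hypersurface divides $\Omega$ into two open sets, $\Omega_-$ with smaller $z$ and $\Omega_+$ with larger $z$. Both accumulate at $(0,\theta_*)$. To see this, take $\eta=0$, with $z=0$ for $\Omega_-$ and with $z>0$, $u=z^a$ for $\Omega_+$, and use $WF\le E$.

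Join a point of $\Omega_-$ to a point of $\Omega_+$ by a path in $\{u>0\}$ very close to $(0,\theta_*)$. The points of the path whose solutions reach $\Omega_\pm$ before leaving $U$ form two nonempty relatively open sets, which are disjoint by (a). So some point of the path belongs to neither. Its solution satisfies $Wf\ge2G_0u^2$ for as long as it stays in $U$.

We claim that it never leaves $U$. If $f_0$ is the initial value of $f$, then $u\le Cf_0^{1/2}$ while the solution is in $U$. So we only need to control the distance $\varrho$ from $\theta$ to $\theta_*$. Put $\Gamma_0=|\nabla_\theta F(0,\theta)|$. The normal form at $u=0$ gives $\Gamma_0\asymp|z|^{a-1}+|\eta|$, and therefore
\[
\varrho^a+|f(0,\theta)|\le C\,\Gamma_0^{a/(a-1)}.
\]
Wherever $u\le\varrho^a$, we deduce that $\Gamma\ge\Gamma_0-Cu\ge\Gamma_0/2$ and $f\le C\Gamma^{a/(a-1)}$. There we have $|d\theta/d\tau|\le\Gamma\le-C\frac{d}{d\tau}f^{1/a}$. It follows that
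\[
\varrho\le\varrho|_{t=0}+Cf_0^{1/(2a)}+Cf_0^{1/a},
\]
which proves the claim if the path is close enough to $(0,\theta_*)$. Now $f\to0$ by (b), hence $u\to0$, and the exponent is $\alpha$ by (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmslow}]
Take the example of type (II) with $b=0$. Then $u_*>0$, and $Y_*=X_*/\sqrt{u_*}$ is the only global minimizer of $\CC$. In the coordinates $Y=X/\sqrt u$ and $Z$, formula \eqref{EF} writes $E$ as $W\CC(Y)$ plus a function of $Z$ with a nondegenerate minimum. So the Hessians of $\CC$ and $E$ both have corank one. The least exponent $\beta$ for which the excess over the minimum is at least $c\operatorname{dist}^{\beta}$ is also the same for both, namely $2M$. By the splitting lemma there are coordinates $(z,\eta)$ on the quotient near $Y_*$ in which
\[
f=\CC-\CC(Y_*)=z^{2M}+|\eta|^2.
\]
The flow is the gradient flow of $f$ for a smooth metric, and solutions starting near $Y_*$ stay near it. Fix a large $\Lambda$. Where $|\eta|=\Lambda|z|^{2M-1}>0$, we have
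\[
\frac{d}{dt}\log|\eta|\le-c+\frac C\Lambda\le-\frac c2,\qquad \Big|\frac d{dt}\log|z|\Big|\le C\Lambda|z|^{2M-2}.
\]
So the open set $\{|\eta|<\Lambda|z|^{2M-1}\}$ is invariant near $Y_*$. In it $f\asymp z^{2M}$ and $|\nabla f|\asymp|z|^{2M-1}$. Hence $-df/dt\asymp f^{2-1/M}$, which gives $|z|\asymp t^{-1/(2M-2)}$. The distance from $Y(t)$ to the set of minimizers is of this order, and so is the remaining length $\int_t^\infty|\nabla f|$. The theorem follows.
\end{proof}

\begin{remark}\label{remgeneric}
Exponents below $1/4$ require special weights. If $k>1$, then letting $u\to0$ in $T_k$ and rescaling produces a critical point $(0,X)$ of $E$. The configurations of distinct points with the same affine dimension as $X$ form a manifold, of dimension $d$ say. By the proof of Lemma \ref{lemframe}, applied in their affine span, each of them is critical only if $(w_{ij})$ satisfies $d+1$ independent affine conditions. So the weights for which $\alpha<1/4$ can occur lie in a semialgebraic set of positive codimension.
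\end{remark}

\section{Further questions}\label{secq}

For $s\ge2$ our results determine the exponents when $n$ is allowed to vary. They leave the following open.
\begin{enumerate}
\item[(i)] Does Theorem \ref{thmex} hold for $s=1$? Theorems \ref{thmrate} and \ref{thmgap} do, but our construction needs room for one point to circle the others.
\item[(ii)] For fixed $s\ge2$, what is the least exponent that occurs with at most $n$ points? It lies between $n^{-C_0sn}$ and $(1+o(1))/n$. The number of parameters $p_{ij}$ suggests the order $n^{-2}$.
\item[(iii)] Which exponents occur when the $p_{ij}$ are required to be Gaussian affinities of a given perplexity?
\end{enumerate}

\end{document}
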